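\documentclass[fleqn,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\rm(\roman*)}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ve}{\varepsilon}
\newcommand{\xb}{\overline{x}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sri}{sri}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
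\numberwithin{equation}{section}
\title{Proximity for Sums of Composite Functions\\
without Qualification or Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the algorithm of Combettes, D\~ung, and V\~u for the proximity
operator of a sum of composite convex functions in Hilbert spaces when no
qualification condition holds and the problem may be infeasible. The primal
iterates converge strongly to the solution to the closest feasible problem
whenever there is such a problem, even with square summable errors. The exact
set of admissible constant step sizes and relaxation parameters is determined.
The results are applied to inconsistent best approximation and image recovery
problems.
\end{abstract}

\begin{keyword}
Best approximation \sep duality \sep infeasible problem \sep
over-relaxation \sep proximity operator \sep qualification condition
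\end{keyword}
\maketitle

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space and $\Gamma_0(\HH)$ is the set of
proper lower semicontinuous convex functions on $\HH$. Moreau's proximity
operator of $\varphi\in\Gamma_0(\HH)$ sends $z\in\HH$ to the unique minimizer
$\prox_\varphi z$ of $\varphi+\|\cdot-z\|^2/2$. For the indicator function
$\iota_C$ of a nonempty closed convex set $C$, it is the projector $P_C$. When
$C$ is an intersection of simpler sets, Dykstra's algorithm computes $P_Cz$
with no assumption on how these sets meet \cite{Boyl86}. If they do not meet
at all, its parallel version finds the least-squares solution nearest to $z$,
provided that there is one \cite{Baus94,Iuse91}. Our aim is to obtain
convergence results of the same generality for the following problem.

\begin{problem}
\label{prob:1}
Let $z\in\HH$, let $f\in\Gamma_0(\HH)$, and let $(\omega_i)_{1\leq i\leq m}$
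be strictly positive weights with sum $1$. For $1\leq i\leq m$, we are given a
real Hilbert space $\GG_i$, a vector $r_i\in\GG_i$, a function
$g_i\in\Gamma_0(\GG_i)$, and a nonzero bounded linear operator
$L_i\colon\HH\to\GG_i$. The task is to
\begin{equation}
\label{e:prob1}
\underset{x\in\HH}{\mathrm{minimize}}\;\;
f(x)+\sum_{i=1}^m\omega_ig_i(L_ix-r_i)+\frac12\|x-z\|^2.
\end{equation}
\end{problem}

Equip $\GG=\GG_1\times\cdots\times\GG_m$ with the scalar product
$(u,v)\mapsto\sum_i\omega_i\scal{u_i}{v_i}$, and set
\begin{equation}
\label{e:S}
\begin{aligned}
&S=\menge{(L_ix-r_i-y_i)_{1\leq i\leq m}}{x\in\dom f,\;y_i\in\dom g_i},\\
&d=(d_i)_{1\leq i\leq m}=P_{\overline S}\,0,\qquad
\beta=\Big\|\sum_{i=1}^m\omega_iL_i^*L_i\Big\|.
\end{aligned}
\end{equation}
The convex set $S$ consists of the shifts of $(r_i)_{1\leq i\leq m}$ that make
\eqref{e:prob1} feasible. There is a smallest such shift if and only if
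$d\in S$. In that case the \emph{closest feasible problem} (we use the
terminology of \cite{Andr25})
\begin{equation}
\label{e:cfp}
\underset{x\in\HH}{\mathrm{minimize}}\;\;
f(x)+\sum_{i=1}^m\omega_ig_i(L_ix-r_i-d_i)+\frac12\|x-z\|^2
\end{equation}
has a unique solution, which we denote by $\xb$. If \eqref{e:prob1} is
feasible, then $d=0\in S$ and the two problems coincide.

For $f=0$, Combettes, D\~ung, and V\~u \cite{Comb11} solve
Problem~\ref{prob:1} by a fully split forward-backward iteration on the dual,
with step sizes $\gamma_n$ and relaxation parameters $\lambda_n$; the version
with $f$ goes back to \cite{Comb10,Tsen91}. By \cite[Theorem~2.2]{Comb11}, the
primal iterates converge strongly and the dual iterates weakly if
$0\in\sri S$, the errors are summable, and the parameters are bounded away
from $0$ with $\lambda_n\leq1$ and $\sup_n\gamma_n<2/\max_i\|L_i\|^2$. The
following is known about these hypotheses.
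\begin{enumerate}
\item[A)]
\emph{Qualification.} The variable metric and accelerated versions in
\cite{Beck14,Comb14} rely on the existence of a dual solution, and the rates
of \cite{Wang23} for a cyclic version on a relative interior condition.
Dykstra splitting, in which $L_i=\Id$, converges without a dual solution
\cite{Pang17}. More generally, the objective values of the error-free
forward-backward iteration tend to the infimum even when it is not attained
\cite{Salz17}, and this yields primal convergence for feasible problems by
duality. We do not claim that case as new.
\item[B)]
\emph{Feasibility.} The results of \cite{Baus94,Iuse91} concern indicator
functions, with $L_i=\Id$. Convergence to solutions to shifted problems is
known for some other methods: the primal-dual hybrid gradient method with
linear equality constraints \cite{Mali17}, the Douglas--Rachford method when
the shifted problem has multipliers \cite{Baus21}, and the augmented
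Lagrangian method, which does not split the problem \cite{Andr25}. The limits
of gradients for smooth functions that are unbounded below are studied in
\cite{Saka26}.
\item[C)]
\emph{Parameters.} Given a dual solution, forward-backward theory covers
constant parameters such that $\lambda+\beta\gamma/2<2$ \cite{Comb15,Gise21},
or $\lambda\leq1$ and $\lambda\beta\gamma<2$ \cite{Salz17}, or, if $f=0$,
$\lambda<2$ and $\beta\gamma\leq1$ \cite{Cond23}.
\item[D)]
\emph{Errors.} Nonsummable errors are treated in \cite{Schm11} for the values
at averaged iterates when there is a minimizer, and in \cite{Zasl10} for the
proximal point method with a coercive objective.
\end{enumerate}

We prove that the primal iterates converge strongly to $\xb$ as soon as
$d\in S$. This condition only says that $\xb$ is defined, and it is necessary
when the functions have closed domains. No multipliers are needed, and the
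dual objective may be unbounded below. The errors need only be square
summable, and under the qualification condition of \cite{Comb11} they need
only tend to $0$. For $f=0$, constant parameters guarantee convergence if and
only if
\begin{equation}
\label{e:region}
\lambda\max\{1,\beta\gamma\}<2.
\end{equation}
The part of this region where $1<\beta\gamma<2$ and
$\lambda\geq2-\beta\gamma/2$ is not covered by C), even for qualified
problems. Section~\ref{sec:2} contains the convergence theorem and examples
showing its sharpness. Section~\ref{sec:3} gives two applications.

We write $\varphi^*$ and $\partial\varphi$ for the conjugate and the
subdifferential of a function $\varphi$, and $L^*$ for the adjoint of an
operator $L$. A point $s$ of a convex set $C$ belongs to $\sri C$ if
$\bigcup_{t>0}t(C-s)$ is a closed vector subspace. Standard facts from convex
analysis can be found in \cite{Livre}.

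\section{Main result}
\label{sec:2}

For $f=0$, the iteration below is that of \cite[Algorithm~2.1]{Comb11}, with a
larger range of parameters. The vector $a_n=(a_{i,n})_{1\leq i\leq m}$ models
the errors made at iteration $n$.

\begin{algorithm}
\label{algo:1}
Let $(a_n)_{n\in\NN}$ be a sequence in $\GG$.
\begin{equation}
\label{e:algo}
\begin{array}{l}
\text{Initialization}\\
\left\lfloor
\begin{array}{l}
\ve\in\left]0,\min\{1,1/\beta\}\right[\\
(v_{i,0})_{1\leq i\leq m}\in\GG
\end{array}
\right.\\[4mm]
\text{For}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
x_n=\prox_f\big(z-\sum_{i=1}^m\omega_iL_i^*v_{i,n}\big)\\[1mm]
\gamma_n\geq\ve\;\text{and}\;\lambda_n\geq\ve,\;\text{with}\;
\lambda_n\max\{1,\beta\gamma_n\}\leq2-\ve\\[1mm]
\text{For}\;i=1,\ldots,m\\
\left\lfloor
\begin{array}{l}
p_{i,n}=\prox_{\gamma_ng_i^*}\big(v_{i,n}+\gamma_n(L_ix_n-r_i)\big)\\[1mm]
v_{i,n+1}=v_{i,n}+\lambda_n(p_{i,n}+a_{i,n}-v_{i,n}).
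\end{array}
\right.
\end{array}
\right.
\end{array}
\end{equation}
\end{algorithm}

Set $v_n=(v_{i,n})_i$, $p_n=(p_{i,n})_i$, $r=(r_i)_i$,
$L\colon\HH\to\GG\colon x\mapsto(L_ix)_i$, and
$g\colon y\mapsto\sum_i\omega_ig_i(y_i)$. Then $L^*v=\sum_i\omega_iL_i^*v_i$,
$\|L\|^2=\beta$, $g^*(v)=\sum_i\omega_ig_i^*(v_i)$, and $\prox_{\gamma g^*}$
acts componentwise. We also set
\begin{equation}
\sigma_n=\lambda_n\gamma_n\in\big[\ve^2,(2-\ve)/\beta\big],\qquad
t_n=\sum_{l<n}\sigma_l,\qquad\psi=f+\frac12\|\cdot-z\|^2.
\end{equation}
The duals of \eqref{e:prob1} and \eqref{e:cfp} consist in minimizing,
respectively,
\begin{equation}
\Phi_0\colon v\mapsto\psi^*(-L^*v)+g^*(v)+\scal{v}{r}
\quad\text{and}\quad\Phi=\Phi_0+\scal{\cdot}{d}.
\end{equation}

\begin{theorem}
\label{t:1}
Let $(x_n)_{n\in\NN}$ and $(v_n)_{n\in\NN}$ be generated by
Algorithm~\ref{algo:1}. Suppose that $\|a_n\|\to0$ and that one of the
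following is satisfied.
\begin{enumerate}
\item[\rm(a)] $\sup_{n\in\NN}(\lambda_n+\beta\gamma_n/2)<2$.
\item[\rm(b)] $f=0$ and $\gamma_{n+1}-\gamma_n\to0$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item
\label{t:1i}
Suppose that $d\in S$. If $\sum_n\|a_n\|^2<+\infty$, or if $d\in\sri S$, then
$(x_n)_{n\in\NN}$ converges strongly to $\xb$.
\item
\label{t:1ii}
$(v_n/t_n)_{n\geq1}$ converges strongly to $d$.
\item
\label{t:1iii}
Suppose that $d\notin S$ and that $f,g_1,\ldots,g_m$ have closed domains. Then
$(x_n)_{n\in\NN}$ is unbounded. If, in addition, $(\gamma_n)_{n\in\NN}$ is
constant and $\sum_n\|a_n\|<+\infty$, then $\|x_n\|\to+\infty$.
\item
\label{t:1iv}
Suppose that $\sum_n\|a_n\|<+\infty$. If $\Phi$ has a minimizer, then
$(v_n-t_nd)_{n\in\NN}$ is bounded. If $\Phi_0$ has a minimizer, as it does
when $0\in\sri S$, then $d=0\in S$, $(v_n)_{n\in\NN}$ converges weakly to a
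minimizer $v$ of $\Phi_0$, and $\xb=\prox_f(z-L^*v)$. If $\Phi_0$ has no
minimizer, then $\|v_n\|\to+\infty$.
\end{enumerate}
\end{theorem}

Since $\beta\leq\max_i\|L_i\|^2$, all the parameter sequences allowed in
\cite{Comb11} are allowed in \eqref{e:algo} for $\ve$ small enough, and they
satisfy (a). Hence \cite[Theorem~2.2]{Comb11} is contained in \ref{t:1i} and
\ref{t:1iv}.

The proof requires three lemmas. Write $\Phi=h+k$, where
\begin{equation}
\label{e:hk}
\begin{aligned}
h(v)&=\psi^*(-L^*v)=\sup_{x\in\dom f}\big(-\scal{Lx}{v}-\psi(x)\big),\\
k(v)&=g^*(v)+\scal{v}{r+d}=\sup_{y\in\dom g}\big(\scal{y+r+d}{v}-g(y)\big).
\end{aligned}
\end{equation}
Adding these formulas shows that $\Phi$ is a supremum of affine functions
whose slopes are exactly the vectors $d-s$ with $s\in S$. In particular,
\begin{equation}
\label{e:minor}
(\forall s\in S)(\exists\,C_s\in\RR)\quad\Phi\geq\scal{\cdot}{d-s}-C_s.
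\end{equation}
The first supremum in \eqref{e:hk} is attained at $X(v)=\prox_f(z-L^*v)$, and
$\nabla h=-L\circ X$. As $\nabla\psi^*=\prox_f(z+\cdot)$ is firmly
nonexpansive, we have, for all $u$ and $v$ in $\GG$,
\begin{align}
\label{e:coco}
&\beta\scal{\nabla h(v)-\nabla h(u)}{v-u}\geq\|\nabla h(v)-\nabla h(u)\|^2,\\
\label{e:desc}
&h(v)\leq h(u)+\scal{\nabla h(u)}{v-u}+\tfrac12\|L^*(v-u)\|^2.
\end{align}
Let $\mu\in\left]-\infty,+\infty\right]$ be the optimal value in
\eqref{e:cfp}. It is finite if and only if $d\in S$.

\begin{lemma}
\label{l:1}
The following hold.
\begin{enumerate}
\item
\label{l:1i}
There exists $\alpha\in\RR$ such that $h(v+td)\leq h(v)-t\alpha$ and
$k(v+td)\leq k(v)+t\alpha$ for all $v\in\GG$ and $t\geq0$. If $f=0$, then
$L^*d=0$.
\item
\label{l:1ii}
$\inf\Phi=-\mu$. If $d\in S$, then $\Phi(u)+\mu\geq\|X(u)-\xb\|^2/2$ for every
$u\in\GG$.
\item
\label{l:1iii}
If $d\in\sri S$, there exists $R\geq0$ such that every $u\in\dom\Phi$ lies
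within distance $R(1+\Phi(u)+\mu)$ of some minimizer of $\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:1i}: The projection theorem gives
\begin{equation}
\label{e:proj}
(\forall s\in S)\quad\scal{s-d}{d}\geq0.
\end{equation}
Hence there exists $\alpha\in\RR$ such that
$\scal{Lx}{d}\geq\alpha\geq\scal{y+r+d}{d}$ for all $x\in\dom f$ and
$y\in\dom g$, and the inequalities follow from \eqref{e:hk}. If $f=0$, the
linear functional $\scal{\cdot}{L^*d}$ is bounded below on $\HH$, so it
vanishes.

\ref{l:1ii}: The Fenchel--Rockafellar theorem \cite[Theorem~15.23]{Livre}
gives $\inf(k+\varphi\circ A)=-\inf(k^*\circ(-A^*)+\varphi^*)$ whenever
$\varphi\in\Gamma_0(\HH)$ is real-valued and $A\colon\GG\to\HH$ is linear and
bounded. Take $\varphi=\psi^*$ and $A=-L^*$. Since $k^*=g(\cdot-r-d)$, we get
$\inf\Phi=-\mu$. If $d\in S$, then
\[
\Phi(u)+\mu=\big(h(u)+\scal{L\xb}{u}+\psi(\xb)\big)
+\big(k(u)+k^*(L\xb)-\scal{L\xb}{u}\big).
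\]
The second term is nonnegative. The first is at least $\|X(u)-\xb\|^2/2$,
because the $1$-strongly convex function $\psi+\scal{L\,\cdot}{u}$ attains its
minimum $-h(u)$ at $X(u)$.

\ref{l:1iii}: The set $V=\bigcup_{t>0}t(d-S)$ is a closed subspace which
contains the slopes of the affine functions defining $\Phi$. Therefore
$\Phi=\Phi\circ P_V$. The set $B=\menge{u\in V}{\Phi(u)+\mu\leq1}$ is
nonempty, closed, and convex. By \eqref{e:minor} it is weakly bounded, hence
bounded. Thus it contains a minimizer $\overline u$ of $\Phi$. Let $R$ be the
diameter of $B$, let $u\in\dom\Phi$, and set $\phi=\Phi(u)+\mu$. By convexity,
$\overline u+(P_Vu-\overline u)/(1+\phi)\in B$. So the minimizer
$\overline u+P_{V^\bot}u$ is within distance $R(1+\phi)$ of $u$.
\end{proof}

To reach the whole region \eqref{e:region}, we renorm $\GG$. In case (a), set
$\nu_n=1$. In case (b), set $\nu_n=(2-\ve)/\max\{1,\beta\gamma_n\}$. (If both
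hold, either choice will do.) Define
\begin{equation}
\zeta_n=(1-\nu_n)\gamma_n\quad\text{and}\quad
\|v\|_n^2=\|v\|^2+\zeta_n\|L^*v\|^2.
\end{equation}
The limiting value $\nu_n=2$ corresponds to the metric used for quadratic
terms in \cite{Cond23}. In case (b),
$\zeta_n=\gamma_n-(2-\ve)\min\{\gamma_n,1/\beta\}$, which is a $1$-Lipschitz
function of $\gamma_n$. Hence, in both cases, $\zeta_{n+1}-\zeta_n\to0$ and
$\ve-1\leq\beta\zeta_n\leq\beta\gamma_n\leq2/\ve$, so that
\begin{equation}
\label{e:equiv}
\ve\|\cdot\|^2\leq\|\cdot\|_n^2\leq(3/\ve)\|\cdot\|^2.
\end{equation}

\begin{lemma}
\label{l:2}
Suppose that {\rm(a)} or {\rm(b)} holds. There exist $n_0\in\NN$ and $K_0>0$
with the following property. Let $n\geq n_0$, let $u,v,c\in\GG$, and set
$e=v-u$, $q=\nabla h(v)-\nabla h(u)$, and
\begin{equation}
\label{e:Delta}
\Delta=\|e\|_n^2-\|e-\lambda_nc\|_{n+1}^2-2\lambda_n\scal{c-\gamma_nq}{e-c}.
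\end{equation}
Then
\begin{equation}
\label{e:l2}
\|c\|^2\leq K_0\Delta\quad\text{and}\quad
\sigma_n\|L^*(e-c)\|^2\leq(2-\ve/2)\|e-\lambda_nc\|_{n+1}^2+K_0\Delta.
\end{equation}
In particular,
\begin{equation}
\label{e:nonexp}
\scal{c-\gamma_nq}{e-c}\geq0\quad\Rightarrow\quad
\|e-\lambda_nc\|_{n+1}\leq\|e\|_n.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $n$ from $\gamma_n$, $\lambda_n$, $\sigma_n$, and $\nu_n$.

(a): Here $\|\cdot\|_n=\|\cdot\|$. By \eqref{e:coco},
$\scal{q}{e-c}\geq\|q\|^2/\beta-\|q\|\,\|c\|\geq-\beta\|c\|^2/4$. Therefore
\[
\Delta=\lambda(2-\lambda)\|c\|^2+2\sigma\scal{q}{e-c}
\geq\lambda(2-\lambda-\beta\gamma/2)\|c\|^2,
\]
which gives the first inequality. Since $|1-\lambda|\leq1$, we also have
$\sigma\|L^*(e-c)\|^2\leq(2-\ve)(\|e-\lambda c\|+\|c\|)^2$. The second
inequality now follows from the first and Young's inequality.

(b): Here $q=LL^*e$. Expanding \eqref{e:Delta} and using
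$\gamma-\zeta_n=\nu\gamma$, we obtain
\begin{align}
\label{e:ident}
&\Delta+(\zeta_{n+1}-\zeta_n)\|L^*(e-\lambda c)\|^2\nonumber\\
&\qquad=2\sigma\|L^*e\|^2-2\sigma\nu\scal{L^*e}{L^*c}
+2\lambda\|c\|^2-\lambda^2\|c\|_n^2\nonumber\\
&\qquad=2\sigma\Big\|L^*\Big(e-\frac{\nu}{2}c\Big)\Big\|^2
+\lambda\Big(2\|c\|^2-\lambda\|c\|_n^2-\frac{\gamma\nu^2}{2}\|L^*c\|^2\Big).
\end{align}
Since $\lambda\leq\nu\leq2-\ve$ and $\nu\gamma\beta\leq2-\ve$, the expression
in the last parentheses is at least
\[
2\|c\|^2-\nu\|c\|_n^2-\frac{\gamma\nu^2}{2}\|L^*c\|^2
=(2-\nu)\Big(\|c\|^2-\frac{\nu\gamma}{2}\|L^*c\|^2\Big)
\geq\frac{\ve^2}{2}\|c\|^2.
\]
Moreover, $\|L^*e\|^2\leq2\|L^*(e-\nu c/2)\|^2+2\beta\|c\|^2$. So
\eqref{e:ident} is at least $2\delta(\|L^*e\|^2+\|c\|^2)$, where $\delta>0$
depends only on $\ve$ and $\beta$. On the other hand, $\|L^*(e-\lambda c)\|^2$
and $\|L^*(e-c)\|^2$ are both at most $2\|L^*e\|^2+8\beta\|c\|^2$. Since
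$\zeta_{n+1}-\zeta_n\to0$, there exists $n_0$, independent of $(u,v,c)$, such
that $\Delta\geq\delta(\|L^*e\|^2+\|c\|^2)$ for $n\geq n_0$. This yields
\eqref{e:l2}.
\end{proof}

We now turn to the iterates. Set $s_n=(p_n-v_n)/\gamma_n$ and
$c_n=\gamma_n(d-s_n)$. The definition of $p_n$ gives
\begin{equation}
\label{e:y}
Lx_n-r-s_n\in\partial g^*(p_n)\subset\dom g,\quad\text{hence}\quad s_n\in S.
\end{equation}
Since $Lx_n=-\nabla h(v_n)$, it follows that
\begin{equation}
\label{e:rec}
\begin{aligned}
&p_n=v_n+\gamma_nd-c_n,\qquad
\gamma_n^{-1}c_n-\nabla h(v_n)\in\partial k(p_n),\\
&v_{n+1}=v_n+\sigma_nd-\lambda_nc_n+\lambda_na_n.
\end{aligned}
\end{equation}
Because $\Phi(v_n)$ may be infinite, we measure progress by the Moreau
envelopes
\begin{equation}
E_n(\tau)=\min_{u\in\GG}\Big(\Phi(u)+\frac{\|v_n-u\|_n^2}{2\tau}\Big)\in\RR,
\qquad\tau>0.
\end{equation}
Envelopes of the full objective are used in the analysis of stochastic methods
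in \cite{Cond26,Davi19}, and the device of moving a comparison point toward
the iterates is found in \cite{Zama23}. In the next proof the comparison point
is also translated along $d$, which is what handles infeasibility. We shall
use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}
\label{e:cs}
\frac{\|\sum_jw_j\|_n^2}{\sum_j\pi_j}\leq\sum_j\frac{\|w_j\|_n^2}{\pi_j}
\qquad(w_j\in\GG,\;\pi_j>0).
\end{equation}

\begin{lemma}
\label{l:3}
Suppose that {\rm(a)} or {\rm(b)} holds, and set $\eta=\ve^3/12$. There exist
$\theta\geq8/(\beta\ve)$ and $K>0$ such that, for all $n\geq n_0$ and
$\tau\geq\theta$,
\begin{equation}
\label{e:key}
E_{n+1}(\tau-\eta)\leq E_n(\tau)-\frac{\|c_n\|^2}{K\tau}+K\|a_n\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Fix $n\geq n_0$ and $\tau\geq8/(\beta\ve)$, and drop the index $n$ from
$v_n$, $p_n$, $c_n$, $a_n$, and the parameters. Set $\kappa=\sigma/\tau$. Then
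$\kappa\leq2/(\beta\tau)\leq\ve/4\leq\lambda$. Let $u\in\dom\Phi$, let $e$,
$q$, and $\Delta$ be as in Lemma~\ref{l:2}, and set
\[
b=e-c=p-\gamma d-u,\qquad w=e-\lambda c,\qquad\rho=1-(2-\ve/2)\kappa.
\]
Our new comparison point is
\begin{equation}
u'=u+\kappa b+\sigma d=(1-\kappa)u+\kappa p+(\lambda-\kappa)\gamma d.
\end{equation}
By Lemma~\ref{l:1}\ref{l:1i} and the inclusion in \eqref{e:rec},
\[
k(u)+\gamma\alpha\geq k(u+\gamma d)\geq
k(p)-\scal{\gamma^{-1}c-\nabla h(v)}{b}.
\]
Using Lemma~\ref{l:1}\ref{l:1i} again, together with the convexity of $k$ and
\eqref{e:desc}, we get
\begin{align*}
k(u')&\leq(1-\kappa)k(u)+\kappa k(p)+(\lambda-\kappa)\gamma\alpha\\
&\leq k(u)+\kappa\scal{\gamma^{-1}c-\nabla h(v)}{b}+\sigma\alpha,\\
h(u')&\leq h(u+\kappa b)-\sigma\alpha\\
&\leq h(u)+\kappa\scal{\nabla h(u)}{b}+\tfrac12\kappa^2\|L^*b\|^2-\sigma\alpha.
\end{align*}
We add these inequalities and apply \eqref{e:Delta} and \eqref{e:l2} to obtain
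\begin{align}
\label{e:value}
2\tau\big(\Phi(u')-\Phi(u)\big)
&\leq2\lambda\scal{c-\gamma q}{b}+\kappa\sigma\|L^*b\|^2\nonumber\\
&\leq\|e\|_n^2-\rho\|w\|_{n+1}^2-(1-K_0\kappa)\Delta.
\end{align}
Next, \eqref{e:rec} gives
$v_{n+1}-u'=(1-\kappa)w+\kappa(1-\lambda)c+\lambda a$. Since
$\kappa\leq\ve/4$, $0<\rho\leq1$, and $\ve\sigma/4\geq3\eta$, we have
\[
0<(1-\kappa)^2\leq\rho-\ve\kappa/4\leq\rho(1-\ve\kappa/4)
\leq\rho(\tau-3\eta)/\tau.
\]
Hence \eqref{e:cs}, with weights $\tau-3\eta$, $\eta$, and $\eta$, and
\eqref{e:equiv} yield
\begin{equation}
\label{e:dist}
\frac{\|v_{n+1}-u'\|_{n+1}^2}{\tau-\eta}\leq\frac{\rho\|w\|_{n+1}^2}{\tau}
+\frac{3}{\ve\eta}\big(\kappa^2\|c\|^2+4\|a\|^2\big).
\end{equation}
When \eqref{e:value} and \eqref{e:dist} are combined, the terms in $w$ cancel:
\[
E_{n+1}(\tau-\eta)\leq\Phi(u)+\frac{\|v-u\|_n^2}{2\tau}
-\frac{1-K_0\kappa}{2\tau}\Delta+\frac{3\kappa^2}{2\ve\eta}\|c\|^2
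+\frac{6}{\ve\eta}\|a\|^2.
\]
As $\kappa\leq2/(\beta\tau)$, we can choose $\theta\geq8/(\beta\ve)$,
independent of $n$ and $u$, such that $K_0\kappa\leq1/2$ and
$3\kappa^2/(2\ve\eta)\leq1/(8K_0\tau)$ whenever $\tau\geq\theta$. Now use
$\Delta\geq\|c\|^2/K_0$ and minimize over $u$. This gives \eqref{e:key} with
$K=\max\{8K_0,6/(\ve\eta)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
Let $n>j\geq n_0$. For $l=j,\ldots,n-1$, apply \eqref{e:key} at index $l$ with
$\tau=\theta+(n-l)\eta$. Summing gives, for every $u\in\GG$,
\begin{equation}
\label{e:chain}
E_n(\theta)\leq\Phi(u)+\frac{\|v_j-u\|_j^2}{2\eta(n-j)}
+K\sum_{l=j}^{n-1}\|a_l\|^2.
\end{equation}
Let $n\to+\infty$, take the infimum over $u$, and then let $j\to+\infty$.
Since $E_n(\theta)\geq\inf\Phi$, we obtain
\begin{equation}
\label{e:lim}
\sum_{n\in\NN}\|a_n\|^2<+\infty\quad\Rightarrow\quad
E_n(\theta)\to\inf\Phi\in\left[-\infty,+\infty\right[.
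\end{equation}

\ref{t:1i}: Set $\phi_n=E_n(\theta)+\mu\geq0$, and let $u_n$ attain the
minimum defining $E_n(\theta)$. Since $x_n=X(v_n)$ and $X$ is
$\sqrt\beta$-Lipschitz, Lemma~\ref{l:1}\ref{l:1ii} and \eqref{e:equiv} give
\begin{equation}
\label{e:primal}
\|x_n-\xb\|^2\leq4\big(\Phi(u_n)+\mu\big)+\frac{2\beta}{\ve}\|v_n-u_n\|_n^2
\leq\frac{4\beta\theta}{\ve}\phi_n.
\end{equation}
It therefore suffices to show that $\phi_n\to0$. For square summable errors,
this is \eqref{e:lim}.

Suppose instead that $d\in\sri S$. By Lemma~\ref{l:1}\ref{l:1iii}, there is a
minimizer $\overline u_n$ of $\Phi$ such that
$\|u_n-\overline u_n\|\leq R(1+\phi_n)$. Set
$M=\max\{3R^2/(\ve\eta),(2\theta+\eta)/\eta\}$ and let $\kappa\in[0,1/M]$. We
test $E_n(\theta+\eta)$ at $u_n+\kappa(\overline u_n-u_n)$ and use
\eqref{e:cs} with weights $\theta+\eta/2$ and $\eta/2$:
\begin{align*}
E_n(\theta+\eta)+\mu
&\leq(1-\kappa)\big(\Phi(u_n)+\mu\big)+\frac{\|v_n-u_n\|_n^2}{2\theta+\eta}
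+\frac{\kappa^2\|u_n-\overline u_n\|_n^2}{\eta}\\
&\leq(1-\kappa)\phi_n+M\kappa^2(1+\phi_n)^2.
\end{align*}
Take $\kappa=\phi_n/(2M(1+\phi_n)^2)$. Then \eqref{e:key} yields, for
$n\geq n_0$,
\[
\phi_{n+1}\leq\phi_n-\chi(\phi_n)+K\|a_n\|^2,\quad\text{where}\quad
\chi(t)=\frac{t^2}{4M(1+t)^2}.
\]
The function $\chi$ is increasing on $\left[0,+\infty\right[$. Fix $t>0$. For
$n$ large, $K\|a_n\|^2\leq\min\{t,\chi(t)/2\}$. From then on,
$\phi_{n+1}\leq\phi_n-\chi(t)/2$ if $\phi_n\geq t$, and $\phi_{n+1}\leq2t$ if
$\phi_n<t$. Hence $\limsup\phi_n\leq2t$, and so $\phi_n\to0$.

\ref{t:1ii}: For $n>n_0$, set $A_n=\sum_{l=n_0}^{n-1}\|c_l\|^2$. We sum
\eqref{e:key} with $\tau=\theta+\eta$. Since
$E_l(\theta+\eta)\leq E_l(\theta)$ and $\|a_l\|\to0$, we get
\[
A_n\leq-K_1E_n(\theta)+o(n),\quad\text{where}\quad K_1=K(\theta+\eta).
\]
By \eqref{e:rec} and the inequality $\lambda_l\|c_l\|\leq1+\|c_l\|^2$, there
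is a constant $K_2$ such that $\|v_n\|\leq K_2n+A_n$. Now fix $s\in S$. By
\eqref{e:minor} and \eqref{e:equiv},
$E_n(\theta)\geq\scal{v_n}{d-s}-C_s-\theta\|d-s\|^2/(2\ve)$. Altogether,
\[
A_n\leq K_1\|d-s\|(K_2n+A_n)+o(n).
\]
The constants $K_1$ and $K_2$ do not depend on $s$, and $\|d-s\|$ can be made
arbitrarily small. Hence
\begin{equation}
\label{e:cesaro}
A_n/n\to0.
\end{equation}
By \eqref{e:rec} and the Cauchy--Schwarz inequality,
$\|v_n-t_nd\|\leq\|v_0\|+2\sum_{l<n}(\|c_l\|+\|a_l\|)=o(n)$. Since
$t_n\geq\ve^2n$, the claim follows.

\ref{t:1iii}: We first show that $\|x_n\|\to+\infty$ along every subsequence
along which $s_n\to d$. If not, a further subsequence of $(x_n)_{n\in\NN}$
converges weakly to some $x$. The domains are weakly closed, so $x\in\dom f$
and, by \eqref{e:y}, $Lx-r-d\in\dom g$. This contradicts $d\notin S$. By
\eqref{e:cesaro}, $s_n\to d$ along some subsequence, so $(x_n)_{n\in\NN}$ is
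unbounded.

Now let $\gamma_n\equiv\gamma$ and $\sum_n\|a_n\|<+\infty$. It remains to show
that $s_n\to d$. The norms $\|\cdot\|_n$ are all equal to $\|\cdot\|_0$. For
$n\geq n_0$, apply Lemma~\ref{l:2} with $v=v_{n+1}$, $u=v_n$, and
$c=c_{n+1}-c_n$. Then
\[
e=\lambda_n(\gamma s_n+a_n),\quad
e-\lambda_nc=\lambda_n(\gamma s_{n+1}+a_n),\quad e-c=p_{n+1}-p_n.
\]
The premise of \eqref{e:nonexp} holds by \eqref{e:rec} and the monotonicity of
$\partial k$. Thus $\|s_{n+1}\|_0\leq\|s_n\|_0+2\|a_n\|_0/\gamma$. So
$(\|s_n\|_0)_{n\in\NN}$ converges, and the above subsequence shows that its
limit is $\|d\|_0$. Finally, $\zeta_0L^*d=0$ by Lemma~\ref{l:1}\ref{l:1i}, so
\eqref{e:proj} gives $\|s_n-d\|_0^2\leq\|s_n\|_0^2-\|d\|_0^2\to0$.

\ref{t:1iv}: We begin by showing that every weak sequential cluster point $v$
of $(v_n)_{n\in\NN}$ minimizes $\Phi$. The function
$\widetilde\Phi\colon w\mapsto\min_u(\Phi(u)+\ve\|w-u\|^2/(2\theta))$ is
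real-valued, convex, and continuous, and $\widetilde\Phi(v_n)\leq E_n(\theta)$.
By \eqref{e:lim}, $\widetilde\Phi(v)\leq\inf\Phi$. So the minimum defining
$\widetilde\Phi(v)$ is attained at $v$, and $\Phi(v)=\inf\Phi$. If
$\|v_n\|\not\to+\infty$, such a cluster point exists and, by \ref{t:1ii},
$d=0$. Then $\Phi_0=\Phi$ has a minimizer, which proves the last assertion.

Next, let $u$ minimize $\Phi$. By Lemma~\ref{l:1}, $d\in S$ and, for every
$t\geq0$, the point $u+td$ minimizes $\Phi$ and satisfies
$-\nabla h(u+td)=L\xb\in\partial k(u+td)$. Set $e_n=v_n-t_nd-u$. The
monotonicity of $\partial k$, applied at $p_n$ and $u+(t_n+\gamma_n)d$, gives
\[
\scal{c_n-\gamma_n(\nabla h(v_n)-\nabla h(u+t_nd))}{e_n-c_n}\geq0.
\]
Since $e_{n+1}=e_n-\lambda_nc_n+\lambda_na_n$, \eqref{e:nonexp} yields
$\|e_{n+1}\|_{n+1}\leq\|e_n\|_n+2\|a_n\|_{n+1}$ for $n\geq n_0$. Hence
$(\|e_n\|_n)_{n\in\NN}$ converges and $(v_n-t_nd)_{n\in\NN}$ is bounded. The
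sequence $(\|e_n\|)_{n\in\NN}$ converges too. Indeed, in case (a) the norms
coincide, and in case (b) $L^*e_n=\xb-x_n\to0$ by \ref{t:1i}.

Finally, suppose that $\Phi_0$ has a minimizer $u$. By
Lemma~\ref{l:1}\ref{l:1iii}, this is so if $0\in\sri S$.
Lemma~\ref{l:1}\ref{l:1i} gives
$\Phi_0(u)\leq\Phi_0(u+d)\leq\Phi_0(u)-\|d\|^2$, whence $d=0$ and
$\Phi=\Phi_0$. We have shown that $d\in S$, that the distance from $v_n$ to
each minimizer converges, and that all weak sequential cluster points are
minimizers. By Opial's lemma \cite[Lemma~2.47]{Livre}, $(v_n)_{n\in\NN}$
converges weakly to a minimizer $v$, and $X(v)=\xb$ by
Lemma~\ref{l:1}\ref{l:1ii}.
\end{proof}

The next result shows that the region \eqref{e:region} cannot be enlarged,
that the errors must tend to $0$, and that the exponent $2$ in
Theorem~\ref{t:1}\ref{t:1i} cannot be increased. It also shows that, in
contrast with primal convergence, dual convergence does not extend to
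infeasible problems, even after the drift $t_nd$ is removed.

\begin{proposition}
\label{p:1}
Consider the iteration \eqref{e:algo} with $m=1$, $f=0$, $z=0$, $r=0$,
$\gamma_n\equiv\gamma>0$, and $\lambda_n\equiv\lambda>0$.
\begin{enumerate}
\item
\label{p:1i}
If $\beta>0$ and $\lambda\max\{1,\beta\gamma\}\geq2$, there is an instance
with $\HH=\GG=S=\RR$, $\|L\|^2=\beta$, and $a_n\equiv0$ in which
$(x_n)_{n\in\NN}$ diverges.
\item
\label{p:1ii}
There is an instance with $\HH=\GG=S=\RR$ in which $x_n\to\xb$ implies
$a_n\to0$.
\item
\label{p:1iii}
There is an instance with $\beta=\gamma=\lambda=1$ in which $\Phi_0$ has a
minimizer, $\|a_n\|\leq1/\sqrt{n+1}$, and $\|x_n-\xb\|\not\to0$.
\item
\label{p:1iv}
There is an instance with $\beta=\gamma=\lambda=1$, $\GG=\RR^4$, and
$a_n\equiv0$ in which $\Phi$ has a minimizer and $(v_n-t_nd)_{n\in\NN}$ does
not converge.
\end{enumerate}
\end{proposition}
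\begin{proof}
\ref{p:1i} and \ref{p:1ii}: Let $L=\sqrt\beta\,\Id$ and $v_0=1$, so that
$x_n=-\sqrt\beta\,v_n$. If $g=0$, then $v_{n+1}=(1-\lambda)v_n+\lambda a_n$.
If $g=\iota_{\{0\}}$, then $v_{n+1}=(1-\lambda\beta\gamma)v_n+\lambda a_n$. In
both cases $S=\RR$ and $\xb=0$, and the claims follow.

\ref{p:1iii}: Let $\HH=\GG=\ell^2(\NN)$, with canonical basis
$(e_j)_{j\in\NN}$, and take $Le_j=2^{-j}e_j$, $g=\iota_{\{0\}}$, and $v_0=0$.
Then $\xb=0$, the origin minimizes $\Phi_0$, and $v_{n+1}=(\Id-L^2)v_n+a_n$.
Set $a_n=2^{-j-1}e_j$ if $4^j\leq n<2\cdot4^j$ for some $j\geq1$, and $a_n=0$
otherwise. Then $\|a_n\|\leq1/\sqrt{n+1}$ and, for $n=2\cdot4^j$,
\[
\|x_n\|\geq2^{-j}\scal{v_n}{e_j}
=\frac{4^{-j}}{2}\sum_{l=0}^{4^j-1}(1-4^{-j})^l\geq\frac{1-\exp(-1)}{2}.
\]

\ref{p:1iv}: In $\RR^2$, set $w_0=(1,0)$, and obtain $w_{j+1}$ by rotating
$w_j$ through the angle $1/(j+1)$ and multiplying by $\cos^2(1/(j+1))$. This
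sequence lies in the unit disc and accumulates at every point of a circle of
positive radius. Set $b_j=w_j-w_{j+1}$ and $\delta_j=\scal{b_j}{w_{j+1}}$.
Then $\delta_j>0$ and $\|b_j\|^2+2\delta_j\leq\|w_j\|^2\leq1$. Starting from
$N_0=1$ and $\tau_0=0$, define
\[
\xi_j=\frac{\delta_j}{2N_j(\tau_j+2N_j)},\qquad
\tau_{j+1}=\tau_j+N_j(1+\xi_j),
\]
and pick an integer $N_{j+1}\geq N_j\max\{8/\delta_j,\|b_j\|^{-2},1/\xi_j\}$.
Set
\[
Q_j=(w_j,\tau_j)\in\RR^3\quad\text{and}\quad
\phi_j=\sum_{l\geq j}\Big(\frac{\|b_l\|^2}{N_l}+\xi_l(\tau_{l+1}-\tau_l)\Big).
\]
We have $\xi_j\tau_{j+1}\leq\delta_j/(2N_j)$. So the $l$th term of the series
is at most $2/N_l$, and $\phi_{j+1}\leq4/N_{j+1}\leq\delta_j/(2N_j)$.

Let $\ell_j$ be the affine function with gradient $(b_j/N_j,-\xi_j)$ such that
$\ell_j(Q_{j+1})=\phi_{j+1}$. Then $\ell_j(Q_j)=\phi_j$ and
$\ell_j(0)=\phi_{j+1}-\delta_j/N_j+\xi_j\tau_{j+1}\leq0$. Hence
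$\ell_j(Q_l)\leq1/N_j-\xi_j\tau_l$ for every $l$. If $l\geq j+2$, this bound
is nonpositive because $\tau_l\geq N_{j+1}\geq1/\xi_j$. If $l<j$, it is at
most $\|b_{j-1}\|^2/N_{j-1}\leq\phi_l$. Thus the Lipschitz convex function
$\varphi=\max\{0,\sup_j\ell_j\}$ satisfies $\varphi(Q_l)=\phi_l$ for every
$l$, and so it coincides with $\ell_j$ on $[Q_j,Q_{j+1}]$. It is minimal at
$0$ and nonincreasing in the direction $e=(0,0,1)$.

Now let $\HH=\RR$, $\GG=\RR^3\times\RR$, and $L\colon x\mapsto(0,x)$, and
define $g$ by $g^*(Q,t)=\varphi(Q)-\scal{Q}{e}$. Then
$S=(e-\dom\varphi^*)\times\RR$. Since
$0\in\dom\varphi^*\subset\menge{y}{\scal{y}{e}\leq0}$, we get $d=(e,0)$.
Hence $\Phi(Q,t)=\varphi(Q)+t^2/2$, which has a minimizer. Divide
$[Q_j,Q_{j+1}]$ into $N_j$ equal parts. Consecutive points $Q$ and $Q'$ of
this subdivision satisfy $Q+e-Q'=\nabla\ell_j\in\partial\varphi(Q')$, that is,
$(Q',0)=\prox_{g^*}(Q,0)$. So the iteration started at $v_0=(Q_0,0)$ visits
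every $(Q_j,0)$, and the first two coordinates of $v_n-t_nd$ pass through
every $w_j$.
\end{proof}

\begin{remark}
If $a_n\equiv0$ and $\Phi$ has a minimizer, then \eqref{e:chain} and
\eqref{e:primal} give $\|x_n-\xb\|=O(1/\sqrt n)$, whether or not
\eqref{e:prob1} is feasible.
\end{remark}

\begin{remark}
Take $f=0$, $L_i=\Id$, and $r_i=0$, so that $\beta=1$. As shown in
\cite[Remark~2.3]{Comb11}, the choices $\gamma_n\equiv\lambda_n\equiv1$,
$a_n\equiv0$, and $v_0=0$ give the parallel Dykstra-like algorithm. By
Theorem~\ref{t:1}, this algorithm converges strongly to the proximal point of
$\sum_i\omega_ig_i(\cdot-d_i)$ at $z$ whenever $d\in S$, even if the domains
have no common point.

This setting also shows why closed domains are assumed in
Theorem~\ref{t:1}\ref{t:1iii}. On $\RR$, let $g_1(x)=1/x$ with domain
$\left]0,+\infty\right[$, $g_2=g_1(-\,\cdot)$, $\omega_1=\omega_2=1/2$, and
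$z=0$. Then $d=0\notin S$, yet $x_n\equiv0$ by symmetry.
\end{remark}

\begin{remark}
The exactness of \eqref{e:region} is established for constant parameters and
$f=0$, the latter being the setting of \cite{Comb11}. We do not know whether
either condition in (b) can be dropped.
\end{remark}

\section{Applications}
\label{sec:3}

We revisit the two types of application considered in \cite{Comb11}, now with
constraints that may be unqualified or contradictory.

\subsection{Best approximation from inconsistent composite convex sets}

In the following problem, the constraint $x\in C_0$ is imposed exactly, while
the constraints $L_ix\in r_i+C_i$ are to be met as well as possible.

\begin{problem}
\label{prob:2}
Let $z$, $\omega_i$, $\GG_i$, $r_i$, and $L_i$ be as in Problem~\ref{prob:1},
and let $C_0\subset\HH$ and $C_i\subset\GG_i$ $(1\leq i\leq m)$ be nonempty
closed convex sets. The task is to find $P_Dz$, where
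\begin{equation}
\label{e:D}
D=\underset{x\in C_0}{\operatorname{Argmin}}\;
\sum_{i=1}^m\omega_i\dist^2(L_ix-r_i,C_i).
\end{equation}
\end{problem}

If the constraints are compatible, $D$ is the set of points that satisfy all
of them. With $f=\iota_{C_0}$ and $g_i=\iota_{C_i}$, Moreau's decomposition
turns the updates in \eqref{e:algo} into
\begin{equation}
\label{e:algo2}
\left\lfloor
\begin{array}{l}
x_n=P_{C_0}\big(z-\sum_{i=1}^m\omega_iL_i^*v_{i,n}\big)\\[1mm]
\text{For}\;i=1,\ldots,m\\
\left\lfloor
\begin{array}{l}
y_{i,n}=P_{C_i}(\gamma_n^{-1}v_{i,n}+L_ix_n-r_i)\\[1mm]
v_{i,n+1}=v_{i,n}+\lambda_n\gamma_n(L_ix_n-r_i-y_{i,n})+\lambda_na_{i,n}.
\end{array}
\right.
\end{array}
\right.
\end{equation}

\begin{corollary}
\label{c:1}
Let the parameters in \eqref{e:algo2} be as in Theorem~\ref{t:1}, and suppose
that $\sum_n\|a_n\|^2<+\infty$. If $D\neq\varnothing$, then $(x_n)_{n\in\NN}$
converges strongly to $P_Dz$. If $D=\varnothing$, then $(x_n)_{n\in\NN}$ is
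unbounded.
\end{corollary}
\begin{proof}
Set $C=C_1\times\cdots\times C_m$. The objective in \eqref{e:D} is
$\min_{y\in C}\|Lx-r-y\|^2$, so its infimum over $C_0$ is $\|d\|^2$. Since $d$
is the only element of $\overline S$ of that norm,
$D=\menge{x\in C_0}{Lx-r-d\in C}$. Thus $D\neq\varnothing$ if and only if
$d\in S$, and then $\xb=P_Dz$. Now apply Theorem~\ref{t:1}\ref{t:1i} and
\ref{t:1iii}.
\end{proof}

\subsection{Nonsmooth image recovery with a data constraint}

An image is observed through a linear operator $T$, and the residual is
believed to lie in a set $C$. If the noise has been underestimated, it may be
that no image is compatible with the observation. We therefore select a regular
image among those that fit it best.

\begin{problem}
\label{prob:3}
Let $\Omega\subset\RR^2$ be a nonempty bounded open set and let
$\HH=\mathrm H_0^1(\Omega)$. Let $T$ be a nonzero bounded linear operator from
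$\HH$ to a real Hilbert space $\GG_1$, let $r_1\in\GG_1$, and let
$C\subset\GG_1$ be nonempty, closed, and convex. Suppose that the set $D$ of
minimizers of $x\mapsto\dist(Tx-r_1,C)$ is nonempty. Given
$\omega_2=1-\omega_1\in\left]0,1\right[$, the task is to
\begin{equation}
\label{e:tv}
\underset{x\in D}{\mathrm{minimize}}\;\;
\omega_2\int_\Omega|\nabla x|_2+\frac12\|x\|^2,
\end{equation}
where $|\cdot|_2$ is the Euclidean norm of $\RR^2$.
\end{problem}

Set $\GG_2=\mathrm L^2(\Omega;\RR^2)$, let $\nabla^*$ be the Hilbert space
adjoint of $\nabla\colon\HH\to\GG_2$, and set
$\beta=\|\omega_1T^*T+\omega_2\nabla^*\nabla\|$. Starting from any
$(v_{1,0},v_{2,0})\in\GG_1\times\GG_2$, iterate
\begin{equation}
\label{e:algo3}
\left\lfloor
\begin{array}{l}
x_n=-\omega_1T^*v_{1,n}-\omega_2\nabla^*v_{2,n}\\[1mm]
v_{1,n+1}=v_{1,n}+\lambda\gamma
\big(Tx_n-r_1-P_C(\gamma^{-1}v_{1,n}+Tx_n-r_1)\big)\\[1mm]
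v_{2,n+1}=(1-\lambda)v_{2,n}+\lambda\,
\dfrac{v_{2,n}+\gamma\nabla x_n}{\max\{1,|v_{2,n}+\gamma\nabla x_n|_2\}}
\quad\text{a.e.\ on}\;\Omega.
\end{array}
\right.
\end{equation}

\begin{corollary}
If $\gamma>0$ and $0<\lambda<2/\max\{1,\beta\gamma\}$, then the sequence
$(x_n)_{n\in\NN}$ in \eqref{e:algo3} converges strongly to the solution to
Problem~\ref{prob:3}.
\end{corollary}
\begin{proof}
Take $m=2$, $f=0$, $z=0$, $L_1=T$, $g_1=\iota_C$, $L_2=\nabla$, $r_2=0$, and
$g_2\colon y\mapsto\int_\Omega|y|_2$. Since $g_2^*$ is the indicator function
of $\menge{v\in\GG_2}{|v|_2\leq1\;\text{a.e.}}$, \eqref{e:algo3} is an
instance of \eqref{e:algo} for $\ve$ small enough, and (b) holds. We have
$S=(\ran T-r_1-C)\times\GG_2$, so $d=(d_1,0)$. As in the proof of
Corollary~\ref{c:1}, $D=\menge{x\in\HH}{Tx-r_1-d_1\in C}$. Hence $d\in S$ and
\eqref{e:cfp} is \eqref{e:tv}. The claim follows from
Theorem~\ref{t:1}\ref{t:1i}.
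\end{proof}

If $C=\{0\}$ and $T$ is compact with infinite rank, as is typical of blurring
operators, then $\ran T$ is not closed and $\sri S=\varnothing$. The
qualification condition of \cite{Comb11} then fails for every observation
$r_1$, including noise-free ones.

\begin{thebibliography}{99}

\bibitem{Andr25}
R. Andrews, J. Carpentier, A. Taylor, Augmented Lagrangian methods for
infeasible convex optimization problems and diverging proximal-point
algorithms, arXiv:2506.22428.

\bibitem{Baus94}
H. H. Bauschke, J. M. Borwein, Dykstra's alternating projection algorithm for
two sets, J. Approx. Theory 79 (1994) 418--443.

\bibitem{Livre}
H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory
in Hilbert Spaces, 2nd ed., Springer, 2017.

\bibitem{Baus21}
H. H. Bauschke, W. M. Moursi, On the Douglas--Rachford algorithm for solving
possibly inconsistent optimization problems, arXiv:2106.11547.

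\bibitem{Beck14}
A. Beck, M. Teboulle, A fast dual proximal gradient algorithm for convex
minimization and applications, Oper. Res. Lett. 42 (2014) 1--6.

\bibitem{Boyl86}
J. P. Boyle, R. L. Dykstra, A method for finding projections onto the
intersection of convex sets in Hilbert spaces, Lecture Notes in Statist. 37
(1986) 28--47.

\bibitem{Comb10}
P. L. Combettes, D. D\~ung, B. C. V\~u, Dualization of signal recovery
problems, Set-Valued Var. Anal. 18 (2010) 373--404.

\bibitem{Comb11}
P. L. Combettes, D. D\~ung, B. C. V\~u, Proximity for sums of composite
functions, J. Math. Anal. Appl. 380 (2011) 680--688; arXiv:1007.3535.

\bibitem{Comb14}
P. L. Combettes, B. C. V\~u, Variable metric forward-backward splitting with
applications to monotone inclusions in duality, Optimization 63 (2014)
1289--1318.

\bibitem{Comb15}
P. L. Combettes, I. Yamada, Compositions and convex combinations of averaged
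nonexpansive operators, J. Math. Anal. Appl. 425 (2015) 55--70.

\bibitem{Cond23}
L. Condat, D. Kitahara, A. Contreras, A. Hirabayashi, Proximal splitting
algorithms for convex optimization: A tour of recent advances, with new
twists, SIAM Rev. 65 (2023) 375--435.

\bibitem{Cond26}
L. Condat, P. Richt\'arik, Exact last-iterate bounds and optimal stepsizes for
proximal stochastic gradient descent, arXiv:2611.32428.

\bibitem{Davi19}
D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly
convex functions, SIAM J. Optim. 29 (2019) 207--239.

\bibitem{Gise21}
P. Giselsson, Nonlinear forward-backward splitting with projection correction,
SIAM J. Optim. 31 (2021) 2199--2226.

\bibitem{Iuse91}
A. N. Iusem, A. R. De Pierro, On the convergence of Han's method for convex
programming with quadratic objective, Math. Programming 52 (1991) 265--284.

\bibitem{Mali17}
Y. Malitsky, The primal-dual hybrid gradient method reduces to a primal method
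for linearly constrained optimization problems, arXiv:1706.02602.

\bibitem{Pang17}
C. H. J. Pang, Dykstra splitting and an approximate proximal point algorithm
for minimizing the sum of convex functions, arXiv:1709.09499.

\bibitem{Saka26}
K. Sakabe, Nesterov's accelerated gradient for unbounded convex functions
finds the minimum-norm point in the dual space, arXiv:2602.08618.

\bibitem{Salz17}
S. Salzo, The variable metric forward-backward splitting algorithm under mild
differentiability assumptions, SIAM J. Optim. 27 (2017) 2153--2181.

\bibitem{Schm11}
M. Schmidt, N. Le Roux, F. Bach, Convergence rates of inexact
proximal-gradient methods for convex optimization, arXiv:1109.2415.

\bibitem{Tsen91}
P. Tseng, Applications of a splitting algorithm to decomposition in convex
programming and variational inequalities, SIAM J. Control Optim. 29 (1991)
119--138.

\bibitem{Wang23}
X. Wang, T. K. Pong, Convergence rate analysis of a Dykstra-type projection
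algorithm, arXiv:2301.03026.

\bibitem{Zama23}
M. Zamani, F. Glineur, Exact convergence rate of the last iterate in
subgradient methods, arXiv:2307.11134.

\bibitem{Zasl10}
A. J. Zaslavski, Convergence of a proximal point method in the presence of
computational errors in Hilbert spaces, SIAM J. Optim. 20 (2010) 2413--2421.

\end{thebibliography}
\end{document}
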